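# SIMULTANEOUS BOUNDS FOR ESTIMATION OF A DENSITY AND ITS DERIVATIVES AT A POINT

Claude

*Autonomous unpublished manuscript*

Let a density $f$ lie in a given class of integer smoothness $k$ on a bounded neighborhood of $y$, and let $0\le i<k$. We study confidence intervals for $f^{(i)}(y)$, with radius proportional to $n^{-(k-i)/(2k+1)}$, that must cover at every sample size from $N$ to $M$. The least possible error probability is determined within a constant factor for all $M\ge N$, provided the normal deviate indexing the radius lies between a large constant and $\ln N$. In that range the case $M=N$ is a sharp form of the bound of Meyer (1977).

For nondecreasing deviates and radii scaled by $f(y)>0$, an explicit series converges if and only if some estimates are eventually within the radius, almost surely, throughout the class. The series differs from Kolmogorov's, and it is not the same for $k=1$ as for $k\ge2$.

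*Key words and phrases.* Density estimation, minimal radius confidence set, confidence sequence, integral test.

## 1. Introduction

Farrell (1972) showed that kernel estimates of a density at a point converge at the best possible rate. Meyer (1977) obtained a bound of this kind for a fixed sample size and extended it to derivatives. To describe it, fix integers $0\le i<k$ and numbers $0<\alpha,\varepsilon<\infty$. Let $\mathcal C=C_{k\alpha}(\varepsilon,y)$ consist of the densities $f$ such that, on $(y-\varepsilon,y+\varepsilon)$, the functions $f,\dots,f^{(k-1)}$ are bounded by $\alpha$ and $f^{(k-1)}$ has Lipschitz constant $\alpha$. Put
$$Tf=f^{(i)}(y),\qquad r=\frac{k-i}{2k+1},\qquad p^*=\sup_{f\in\mathcal C}f(y).$$
Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $\hat t_n$ be a function of $X_1,\dots,X_n$. Meyer's inequalities say that an interval about $\hat t_n$ which covers $Tf$ with probability $1-b$ throughout $\mathcal C$ has radius at least of order $\{n^{-1}\ln((1-b)^2/b)\}^r$.

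The fixed sample size problem has since been studied closely. Donoho and Liu (1991) and Juditsky and Nemirovski (2009) bound the best radius on both sides by a Hellinger modulus. Donoho (1994a) gives nearly exact bounds in Gaussian models. Ma, Verchand and Samworth (2024, Proposition 15) determine the radius for Hölder densities up to a factor depending on the smoothness.

Intervals that cover at many sample sizes at once were introduced by Darling and Robbins (1967). Farrell (1964) and Duchi and Haque (2024) showed that such coverage costs an iterated logarithm in regular models. The general method of the latter paper bounds the radius up to a constant factor. Hall (1981) and Arcones (1997) treat the iterated logarithm for particular density estimates.

A constant factor in the radius changes the error probability by a power. The present paper determines the error probability itself within a constant factor, over all estimates and for any range of sample sizes $[N,M]$, subject to the restriction on $z$ in Theorem 1.

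Take $y=0$. Let $W$ be the set of functions $g$ on the line for which $g^{(k-1)}$ has Lipschitz constant 1. Write $\|\cdot\|$ for the $L^2$ norm, and define
$$A=\max\{Tg:g\in W,\ \|g\|\le1\},\qquad \lambda(n,z,p)=A\alpha^{1-2r}(pz^2/n)^r,$$
$$b(N,M,z)=\inf_{\{\hat t_n\}}\sup_{f\in\mathcal C}P_f\{|\hat t_n-Tf|>\lambda(n,z,p^*)\text{ for some }N\le n\le M\}.$$
Let $\bar\Phi$ be the standard normal upper tail, and let
$$w(z,L)=\begin{cases}1+\min(z^2L,\ z^{3/2}L^{1/4},\ z^{3/2}),&k=1,\\ 1+\min(z^2L,\ z),&k\ge2.\end{cases}$$

**Theorem 1.** *There are positive constants $c,C,z_0$, depending only on $k,i,\alpha,\varepsilon$, such that for $z_0\le z\le\ln N$, $N\le M<\infty$ and $L=\ln(M/N)$,*
$$c\le\frac{b(N,M,z)}{\min\{1,\ (1+L/\ln z)\,w(z,L)\,\bar\Phi(z)\}}\le C.$$

For $M=N=n$ and $b=\bar\Phi(z)$, with $z$ large and $z\le\ln n-1$, it follows that the smallest radius in Meyer's problem is $\lambda(n,z,p^*)(1+O(z^{-2}))$. This case is the density counterpart of Donoho's Gaussian bounds. The new content lies in $M>N$, where the bounds are precise enough to give an exact criterion for the radii of an infinite sequence of intervals.

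**Theorem 2.** *Let $2\le z_1\le z_2\le\cdots$. Put $\gamma=\frac12$ if $k=1$ and $\gamma=0$ if $k\ge2$, and let*
$$S=\sum_n\frac{z_n^{\gamma}\,e^{-z_n^2/2}}{n\ln z_n}.$$

(a) *If $S<\infty$, there are estimates such that, for every $f\in\mathcal C$ with $f(0)>0$, the event*
$$\{|\hat t_n-Tf|>\lambda(n,z_n,f(0))\text{ for infinitely many }n\}\tag{1.1}$$
*has probability 0. There are also estimates for which*
$$\lim_{N\to\infty}\sup_{f\in\mathcal C}P_f\{|\hat t_n-Tf|>\lambda(n,z_n,p^*)\text{ for some }n\ge N\}=0.$$

(b) *If $S=\infty$, then for any estimates and any $0<p<p^*$ there is a single $f\in\mathcal C$, with $f(0)>p$, for which (1.1) has probability 1.*

For example, if $z_n^2=2\ln\ln n+\vartheta\ln\ln\ln n$ for large $n$, the series converges exactly when $\vartheta>5/2$ for $k=1$, and exactly when $\vartheta>2$ for $k\ge2$. Kolmogorov's series for coin tossing (Erdős (1942)) is $\sum z_ne^{-z_n^2/2}/n$, which requires $\vartheta>3$.

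Throughout, $c$, $C$ and implied constants depend only on $k,i,\alpha,\varepsilon$, and $z_0$ is taken sufficiently large. Since $z\le\ln N$, a fixed negative power of $N$ is negligible beside any fixed power of $1/z$.

We use Cramér's theorem in the form due to Feller (1943), supplemented by the Berry–Esseen theorem for bounded $x$. Let $Z$ be a sum of independent centered variables, each bounded in modulus by $\delta s$, and let $x\ge0$. Then, uniformly as $\delta(1+x)^3\to0$,
$$P(Z>xs)=(1+o(1))\bar\Phi(x)\ \text{ if }\operatorname{Var}Z=s^2,\qquad P(Z>xs)\le3\bar\Phi(x)\ \text{ if }\operatorname{Var}Z\le s^2.\tag{1.2}$$
The second statement follows from the first by adding small independent symmetric variables. We also use the facts that $e^{x^2/2}\bar\Phi(x)$ decreases, and that $\bar\Phi(z+v/z)\le Ce^{-v}\bar\Phi(z)$ for $v\ge-z^2/2$, the two sides being of the same order for $|v|\le z$.

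## 2. Definition of the functions $\psi$ and $\Gamma$

The extremal problem defining $A$, and the use of its solution as a kernel, are familiar from Donoho (1994b) and Korostelev and Nussbaum (1999). Compact support and infinitely many switchings in such problems go back to Fuller (1960); see also Leonov (1997). We prove the properties needed here.

Write $g_h(x)=h^kg(x/h)$. This scaling preserves $W$. For $g\in W$ let $\rho=\rho(x)=\max_{j<k}|g^{(j)}(x)|^{1/(k-j)}$. Then:

(2.1) $\int_x^{x+\rho}g^2\ge c\rho^{2k+1}$.

(2.2) The function $g$ can be changed to the right of $x$, within $W$, so that it vanishes beyond $x+C\rho$ and $\int_x^\infty g^2\le C\rho^{2k+1}$.

Both are clear if $\rho=0$; otherwise scale to $\rho=1$. Property (2.1) follows from compactness in $C^{k-1}[x,x+1]$. For (2.2), multiply the Taylor polynomial of degree $k-1$ by a smooth cutoff of large width $\ell$. The product has $k$th derivative $O(1/\ell)$.

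By (2.1), the Arzelà–Ascoli theorem and Fatou's lemma, $A$ is attained at some $\psi$. Scaling shows that $\|\psi\|=1$ and
$$Tg\le A\|g\|^{2r}\quad(g\in W),\tag{2.3}$$
with equality for each $\psi_h$. Strict convexity of the norm makes $\psi$ unique, and hence even or odd. For $k=1$ we have $\psi(x)=(A-|x|)_+$ and $A^3=3/2$.

Let $\mathcal E(x)=\int_x^\infty\psi^2$ for $x\ge0$. Optimality and (2.2) give $\mathcal E(x)\le C\rho(x)^{2k+1}$. With (2.1) this yields
$$\mathcal E(x+\rho(x))\le(1-c)\mathcal E(x),\qquad \rho(x)\le C\mathcal E(x)^{1/(2k+1)}.$$
The iterates of $x\mapsto x+\rho(x)$ therefore converge to a finite point at which $\mathcal E=0$. Let $[-a,a]$ be the smallest interval supporting $\psi$.

Put $K=2rA\psi$ and $A_0=(1-2r)A$. Differentiating (2.3) along the segment from $\psi$ to $\pm g$ gives $|Tg-\int Kg|\le A_0$ for $g\in W\cap L^2$, with $T\psi-\int K\psi=A_0$. By (2.2) the inequality holds on all of $W$, so its left side vanishes on polynomials of degree below $k$. Taylor's formula now gives a function $\Gamma$, supported in $[-a,a]$, with
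$$Tg-\int Kg=\int\Gamma g^{(k)},\qquad\int|\Gamma|=A_0,\qquad\psi^{(k)}=\operatorname{sgn}\Gamma\ \text{ a.e. on }\{\Gamma\ne0\}.\tag{2.4}$$
For $x>0$ we have $\Gamma(x)=-\int_x^\infty K(t)(t-x)^{k-1}dt/(k-1)!$. Thus $\Gamma^{(k)}=\pm K$ there, and $\Gamma\in C^{2k-1}[0,\infty)$.

**Lemma 2.1.** *If $k\ge2$, then for all $s>0$,*
$$\Delta(s):=\int_0^\infty\min\{|\Gamma(x)|,|\Gamma(e^sx)|\}\,1\{\Gamma(x)\Gamma(e^sx)<0\}\,dx\ \ge\ c\min\{s^2,e^{-(2k+1)s}\}.$$

*Proof.* If positive zeros of $\Gamma$ accumulated at $x\in[0,a)$, Rolle's theorem would give $\rho(x)=0$ for $\psi$. Then $\mathcal E(x)=0$, contrary to the choice of $a$. Between zeros, (2.4) shows that $\Gamma$ is a polynomial of degree exactly $2k$.

Suppose there were only finitely many zeros in $(0,a)$. The last polynomial piece would be a multiple of $(a-x)^{2k}$, so there would be no zeros at all, and $\psi=\pm(a-x)^k/k!$ on $[0,a]$. Then $\psi(0)\psi'(0)\neq0$, which is impossible for an even or odd $C^1$ function. Hence the zeros increase to $a$.

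Among any $2k$ consecutive zeros, one is simple. Otherwise $\Gamma'$ would have at least $4k-1$ zeros in their span, and $\Gamma^{(2k-1)}$ at least $2k+1$. But $\Gamma^{(2k-1)}$ is strictly monotone on each of the $2k-1$ intervals.

For small $s$, integrate over $[x_0e^{-2s/3},x_0e^{-s/3}]$, where $x_0$ is a simple zero, to get $\Delta(s)\ge cs^2$. For every $s>0$, just to the left of $ae^{-s}$ the sign of $\Gamma(x)$ is constant while $\Gamma(e^sx)$ takes both signs. So the continuous function $\Delta$ is positive.

Finally, near $0+$ the function $\Gamma$ has one sign and $|\Gamma(x)|\ge cx^{2k}$. Choose a compact interval $I\subset(0,a)$ on which it has the other sign. Integration over $e^{-s}I$ gives the bound for large $s$. ∎

## 3. A random member of the class $C_{k\alpha}(\varepsilon,y)$

Meyer's argument uses one pair of densities. We use two families, such that every member of one is hard to distinguish from every member of the other at a suitable sample size. In this section and the next, $0\le L\le\ln2$.

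Put $\ell=c_1L$, where $c_1$ is a small constant, and $\tau_v(x)=(v-|x|)_+$. Define members of $W$ by
$$\begin{array}{llll}
k\ge2:&u_s=-\psi_{1+s},&v_t=\psi_{1+t},&0\le s,t\le\min(\ell,1/z);\\
k=1:&u_s=-\tau_{1+\ell+s},&v_t=2\tau_{1+t}-\tau_{1+\ell},&0\le s\le\min(\ell,z^{-1}\ell^{-1/2}),\ \ 0\le t\le\ell.
\end{array}$$
If $\ell=0$, take $s=t=0$. For a pair $\sigma=(u_s,v_t)$ let $g^\sigma=(v_t-u_s)/2$. Then
$$1\le A\|g^\sigma\|^{2r}/Tg^\sigma\le1+Cz^{-2}.\tag{3.1}$$
The left inequality is (2.3). For $k\ge2$ the right one follows from
$$\|g^\sigma\|\le\left(1+\tfrac{s+t}2\right)^{k+1/2}+O(z^{-2}),\qquad Tg^\sigma=A\left(1+\tfrac{s+t}2\right)^{k-i}+O(z^{-2}).$$
For $k=1$, $g^\sigma$ equals the extremal function $\tau_{1+t+s/2}$ on $|x|\le1+t$. The rest of the line contributes at most $\ell s^2\le z^{-2}$ to $\|g^\sigma\|^2$.

Restrict $s$ and $t$ to multiples of $K_1z^{-2}$, where the large constant $K_1$ is fixed in Section 4. This gives finite families $U$ and $V$, of sizes $\mu\le\nu\le z^2$, with
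$$\sqrt{\mu\nu}\ge c\,w(z,L).\tag{3.2}$$
Let $\pi$ give mass $1/(2\mu)$ to each member of $U$ and $1/(2\nu)$ to each member of $V$. Put
$$T^*=\max_\sigma Tg^\sigma,\qquad n_\sigma=\lfloor N(T^*/Tg^\sigma)^{1/r}\rfloor.$$
The partial derivatives of $\ln Tg^\sigma$ in $s$ and $t$ lie between positive constants. Hence $N\le n_\sigma\le e^LN$ if $c_1$ is small, and
$$|\ln(n_\sigma/n_{\sigma'})|\ge cK_1z^{-2}\quad\text{if }\sigma\ne\sigma'\text{ have a common member},\tag{3.3}$$
with $c$ independent of $K_1$.

We next make room for further perturbations near 0. Let $I_\delta g$ have $k$th derivative $g^{(k)}1_{[-\delta,\delta]}$, with all its lower derivatives zero at 0. On bounded sets these lower derivatives are $O(\delta)$. Fix a smooth $\chi$ equal to 1 on $[-1,1]$ and to 0 off $[-2,2]$. For $\omega\in U\cup V$ put
$$\tilde\omega=(\omega-\chi I_{z^{-3}}\omega)/(1+Cz^{-3}).$$
For large $C$, $\tilde\omega$ belongs to $W$ and is supported in a fixed interval $[-a_1,a_1]$. Its $k$th derivative vanishes on $(-z^{-3},z^{-3})$. Its derivatives of order below $k$ are within $O(z^{-3})$ of those of $\omega$.

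Now take a finite or infinite sequence of pairs $(N_j,\zeta_j)$ such that
$$z_0\le\zeta_1\le\zeta_2\le\cdots,\qquad\zeta_j\le\ln N_j,\qquad N_j\ge\zeta_j^{\beta}N_{j-1}\ \ (j\ge2),\qquad\beta=10k+10.\tag{3.4}$$
Let $\delta=\zeta_1^{-2}$ and $J=[\varepsilon,\varepsilon+1]$. There is $f_0\in\mathcal C$ with these properties:

- $f_0(0)\ge p^*(1-2\delta)$, and $f_0^{(k)}=0$ on $(-c\delta,c\delta)$;
- $f_0\ge c\delta$ on $(-\varepsilon,\varepsilon)\cup J$;
- $|f_0^{(l)}|\le\alpha-c\delta$ on $(-\varepsilon,\varepsilon)$ for $l<k$.

To obtain it, choose a member of $\mathcal C$ whose value at 0 is at least $p^*(1-\delta)$. Mix in, with weight $\delta$, a fixed uniform density of height at most $\alpha/2$ whose support contains $[-\varepsilon,\varepsilon+1]$. Call the mixture $g$. Subtract $I_{c'\delta}g$ on $(-\varepsilon,\varepsilon)$, with $c'$ small, and restore the mass by a constant on $J$.

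Choose $\omega_1,\omega_2,\dots$ independently, $\omega_j$ having the law $\pi$ for $z=\zeta_j$. Define $p_j$, $h_j$ and $f_j$ recursively by
$$p_j=f_{j-1}(0),\qquad\alpha h_j^{k-i}T^*=(1+5\zeta_j^{-2})\lambda(N_j,\zeta_j,p_j),\tag{3.5}$$
$$\phi_j=\alpha(\tilde\omega_j)_{h_j},\qquad f_j=f_{j-1}+\phi_j-1_J\int\phi_j,$$
where $T^*$ also refers to $z=\zeta_j$.

By induction, $p_j\in[p^*/2,p^*]$, $h_j$ is of order $(\zeta_j^2/N_j)^{1/(2k+1)}$, and $h_{j+1}\le\zeta_j^{-4}h_j$. Thus the $k$th derivatives of $f_0,\phi_1,\phi_2,\dots$ have disjoint supports in $(-\varepsilon,\varepsilon)$. The total change in each lower derivative, and on $J$, is $O(h_1)=o(\delta)$. Consequently every $f_j$, and the last term or limit $f$, belongs to $\mathcal C$. Moreover
$$f(0)\ge p^*(1-3\zeta_1^{-2}),\qquad|f(0)-p_j|\le Ch_j^k,\qquad|Tf-Tf_j|\le C\zeta_j^{-4}h_j^{k-i}.\tag{3.6}$$

## 4. The lower bound for $|\hat t_n-f^{(i)}(y)|$

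The first lemma shows that the two-point errors of the different pairs add, up to a constant factor.

**Lemma 4.1.** *Given $C_0$, there are $K_0$ and $c>0$ such that the following holds for large $z\le\ln N$. Let $f^\omega$, $\omega\in U\cup V$, be densities. For each $\sigma=(u,v)\in U\times V$ let $m_\sigma\in[N/2,2N]$ be an integer, and suppose*
$$|f^v-f^u|\le N^{-1/4}f^u,\qquad\Big|m_\sigma\int\frac{(f^v-f^u)^2}{f^u}-4z^2\Big|\le C_0.\tag{4.1}$$
*Suppose that $|\ln(m_\sigma/m_{\sigma'})|\ge K_0z^{-2}$ for distinct pairs with a common member. Let the event $B_\sigma$ be determined by the first $m_\sigma$ observations, and let $E^u\supset B_\sigma$ and $E^v\supset B_\sigma^c$ for every $\sigma=(u,v)$. Then*
$$\sum_\omega\pi_\omega P_\omega(E^\omega)\ge c\sqrt{\mu\nu}\,\bar\Phi(z).$$

*Proof.* Let $\Lambda_\sigma=\sum_{l\le m_\sigma}\ln(f^v/f^u)(X_l)$. Expanding the logarithm and using (4.1), we find that its mean is $-2z^2+O(1)$ under $P_u$ and $2z^2+O(1)$ under $P_v$. Its variance is $4z^2+O(1)$ under both. Put
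$$\kappa=\ln(\nu/\mu)\in[0,2\ln z],\qquad F_\sigma=\{|\Lambda_\sigma-\kappa|\le1\},\qquad q=\bar\Phi(z)/\sqrt{\mu\nu}.$$
Let $Q_\sigma$ be the minimum of the measures $\pi_uP_u$ and $\pi_vP_v$ on the first $m_\sigma$ observations. The ratio of these measures is $\exp(\Lambda_\sigma-\kappa)$.

Under $P_u$, the event $F_\sigma$ confines the standardized $\Lambda_\sigma$ to an interval of length $(1+o(1))/z$ beginning at $z+(\kappa+O(1))/(2z)$. By (1.2),
$$Q_\sigma(F_\sigma)\ge e^{-1}\pi_uP_u(F_\sigma)\ge c_2q.\tag{4.2}$$

Fix $\omega$. For $\sigma$ containing $\omega$, let $Z_\sigma$ be $\Lambda_\sigma$ standardized under $P_\omega$, with its sign reversed if $\omega\in V$. Then $F_\sigma\subset\{Z_\sigma>x_\omega\}$, where
$$x_u=z+\frac{\kappa-C}{2z},\qquad x_v=z-\frac{\kappa+C}{2z}.$$
In both cases $\pi_\omega\bar\Phi(x_\omega)\le Cq$.

If $\sigma'$ also contains $\omega$ and $m_{\sigma'}<m_\sigma$, the correlation of $Z_\sigma$ and $Z_{\sigma'}$ is at most $\varrho=(m_{\sigma'}/m_\sigma)^{1/2}$. Applying (1.2) to their sum gives
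$$\pi_\omega P_\omega(F_\sigma\cap F_{\sigma'})\le3\pi_\omega\bar\Phi\big(x_\omega\sqrt{2/(1+\varrho)}\big)\le Cq\exp\{-cz^2\ln(m_\sigma/m_{\sigma'})\}.\tag{4.3}$$
Remove from $F_\sigma$ all such earlier $F_{\sigma'}$, for both members of $\sigma$, and call the remainder $F'_\sigma$. It is determined by the first $m_\sigma$ observations. By (4.2) and (4.3), for large $K_0$,
$$Q_\sigma(F'_\sigma)\ge q\Big(c_2-2C\sum_{l\ge1}e^{-cK_0l}\Big)\ge c_2q/2.$$
For each $\omega$, the sets $F'_\sigma$ with $\omega\in\sigma$ are disjoint. Therefore
$$\sum_\omega\pi_\omega P_\omega(E^\omega)\ge\sum_\sigma\{Q_\sigma(F'_\sigma\cap B_\sigma)+Q_\sigma(F'_\sigma\cap B^c_\sigma)\}\ge c_2\mu\nu q/2.\qquad∎$$

Return to the random density $f$ of Section 3. Given estimates, let
$$E_j=\{|\hat t_n-Tf_j|>(1+4\zeta_j^{-2})\lambda(n,\zeta_j,p_j)\text{ for some }N_j\le n\le e^LN_j\}.$$
By (3.6), on $E_j$ some such $n$ satisfies
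$$|\hat t_n-Tf|>(1+3\zeta_j^{-2})\lambda(n,\zeta_j,f(0)).\tag{4.4}$$
The accumulation of conditional errors over nested scales in the next lemma follows an idea of Duchi and Haque (2024), who make one binary choice at each scale.

**Lemma 4.2.** *Let $P$ be the probability, under the joint law of $f$ and the observations, that no $E_j$ with $j\ge j_0$ occurs. Then*
$$1-P\ge c\sum_{j\ge j_0}w(\zeta_j,L)\bar\Phi(\zeta_j)\,(P-1/\zeta_j)_+.$$

*Proof.* Fix $j$ and write $z,N,h,p$ for $\zeta_j,N_j,h_j,p_j$. Condition on all $\omega_l$ with $l\ne j$. This fixes $h$ and $p$. Let $f^\omega$ and $f_j^\omega$ be the values of $f$ and $f_j$ when $\omega_j=\omega$.

By (3.5),
$$\alpha h^{k-i}Tg^\sigma=(1+5z^{-2})(1+O(1/N))\lambda(n_\sigma,z,p).$$
This has two consequences for $\sigma=(u,v)$, the second by (3.1):
$$Tf_j^v-Tf_j^u>2(1+4z^{-2})\lambda(n_\sigma,z,p),\qquad n_\sigma\|\alpha g^\sigma_h\|^2=pz^2(1+O(z^{-2})).\tag{4.5}$$

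On $[-a_1h,a_1h]$ we have $f^v-f^u=2\alpha g_h^\sigma+O(z^{-3}h^k)$ and $f^u=p+O(h)$. On $J$ the difference is $O(h^{k+1})$ and $f^u\ge cz^{-2}$. Elsewhere the difference vanishes. Let $m=2N_{j-1}\le2Nz^{-\beta}$, or $m=0$ if $j=1$. These bounds give (4.1) for $m_\sigma=n_\sigma-m$, with $C_0$ independent of $K_1$. Subtracting $m$ preserves (3.3). We fix $K_1$ so large that the spacing required by Lemma 4.1 holds.

The laws $P_\omega^m$ of the first $m$ observations are within $C(mz^2/N)^{1/2}\le Cz^{-9}$ of one another in total variation. Hence their mixture $\bar P$ satisfies $\bar P\{dP^m_\omega/d\bar P<\frac12\}\le Cz^{-9}$ for each $\omega$. Outside an event of probability at most $1/z$, the posterior law of $\omega_j$ given these observations is therefore at least $\pi/2$.

Fix the first $m$ observations outside that event, and apply Lemma 4.1 to the remaining ones, with
$$B_\sigma=\{|\hat t_{n_\sigma}-Tf_j^u|>(1+4z^{-2})\lambda(n_\sigma,z,p)\}.$$
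By (4.5) and (3.2), $E_j$ has conditional probability at least $cw(z,L)\bar\Phi(z)$.

The event that none of $E_{j_0},\dots,E_{j-1}$ occurs is determined by the conditioning variables and has probability at least $P$. So $E_j$ is the first to occur with probability at least $cw(z,L)\bar\Phi(z)(P-1/z)_+$. Sum over $j$. ∎

## 5. Kernel estimates; the case $k\ge2$

This section and the next prove the matching upper bound on a short range of sample sizes.

**Lemma 5.1.** *Let $k\ge1$, $z_0\le z\le\ln N$, $0\le L\le\frac1{10}\ln z$ and $1/\ln N\le p\le\alpha$. There are estimates, not using the first $\lfloor\sqrt N\rfloor$ observations, such that for all $f\in\mathcal C$ with $f(0)\le p(1+z^{-2})$,*
$$P_f\{|\hat t_n-Tf|>\lambda(n,z,p)\text{ for some }N\le n\le e^LN\}\le Cw(z,L)\bar\Phi(z).$$

As is usual for confidence sequences, we update only on a geometric grid. For each integer $0\le l\le z^2L$, one estimate serves for all $n$ with $Ne^{l/z^2}\le n<Ne^{(l+1)/z^2}$. It uses the $X_j$ with $\sqrt N<j\le Ne^{l/z^2}$; let $m$ be their number. Define $h=h_l$ by $\alpha^2h^{2k+1}=pz^2/(Ne^{(l+1)/z^2})$. Then
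$$A\alpha h^{k-i}\le\lambda(n,z,p),\qquad m\alpha^2h^{2k+1}=pz^2(1+O(z^{-2})).$$
Put
$$\hat T=\frac1{mh^{i+1}}\sum_jK(X_j/h),\qquad D^\pm(h)=A_0\pm\frac1\alpha\int\Gamma(x)f^{(k)}(hx)\,dx\in[0,2A_0].$$
By (2.4), and because $f\le p(1+O(z^{-2}))$ on $[-ah,ah]$,
$$\pm(E\hat T-Tf)=\alpha h^{k-i}(A_0-D^\pm(h)),\qquad\operatorname{Var}\hat T\le(2rA\alpha h^{k-i}/z)^2(1+O(z^{-2})).$$
The summands are $O(N^{-1/4}h^{k-i}/z)$, and $A-A_0=2rA$. So (1.2) gives
$$P_f\{\pm(\hat T-Tf)>A\alpha h^{k-i}\}\le C\bar\Phi(z)\exp\{-cz^2D^\pm(h)\}.\tag{5.1}$$
Summing over $l$ bounds the error probability by $C(1+z^2L)\bar\Phi(z)$ for every $k$.

When $k\ge2$, a single density cannot have nearly maximal bias at many bandwidths. Let $D$ denote either $D^+$ or $D^-$. Then
$$D(e^{-s}h)=e^s\int|\Gamma(e^sx)|\,\{1\pm\alpha^{-1}f^{(k)}(hx)\operatorname{sgn}\Gamma(e^sx)\}\,dx.$$
Adding the same formula with $s=0$ gives $D(h)+D(e^{-s}h)\ge2\Delta(s)$. If $l_0$ minimizes $D(h_l)$, Lemma 2.1 therefore gives
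$$D(h_l)\ge c\min\{(l-l_0)^2z^{-4},\ z^{-1/10}\}.$$
Hence $\sum_l\exp\{-cz^2D(h_l)\}\le Cz$. This proves Lemma 5.1 for $k\ge2$.

## 6. A corrected kernel estimate; the case $k=1$

If $k=1$ and $L\le z^{-2/3}$, then $w(z,L)=1+z^2L$ and (5.1) suffices. Assume now that $L>z^{-2/3}$, so that
$$w=w(z,L)=1+z^{3/2}\min(L,1)^{1/4}\ge z^{4/3}.$$
A density equal to $f(0)+\alpha|x|$ near 0 has maximal bias at every small bandwidth, so the preceding argument fails. We use observations outside the support of the kernel to recognize this shape.

**The estimate.** Put $d=Ah$, so that $\hat T=(md)^{-1}\sum_j(1-|X_j|/d)_+$ and the required radius is $\alpha d$. Successive grid values of $\ln d$ differ by $1/(3z^2)$, and the ratio of any two values of $d$ is at most $e^L\le z^{1/10}$.

Let $R$ range over the integer powers of 2 in $[z^{-2/3},e^L-1]$, and write $\bar R=\min(R,1/R)$. Note that
$$z^{3/2}\sum_R\bar R^{1/4}\le Cw.\tag{6.1}$$
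Define
$$Y_R=\frac{\#\{j:d<X_j\le(1+R)d\}}{mRd},\qquad\xi_R^\pm(t)=z\sqrt R\,\Big(\frac{Y_R-t}{\alpha d}\mp\frac R2\Big),$$
$$\theta_R=\sqrt{zR}\,\bar R^{1/4},\qquad Q^\pm(t)=1+\sum_R\theta_R\exp\{-|\xi_R^\pm(t)|\}.$$
The estimate $\tilde T$ is the solution $t$ of
$$t+\frac{2\alpha d}{3z^2}\ln\frac{Q^+(t)}{Q^-(t)}=\hat T.\tag{6.2}$$
The second term is bounded and has Lipschitz constant $O(z^{-19/20})$. The left side is therefore strictly increasing, and the solution is unique.

**Reduction to a deterministic sum.** We bound the probability that $\tilde T>t_0=f(0)+\alpha d$. For $0\le x<\varepsilon$ let
$$G(x)=x+(f(0)-f(x))/\alpha.$$
Then $G(0)=0$ and $0\le G'\le2$ a.e. The event $\tilde T<f(0)-\alpha d$ is treated in the same way, with the sign of $f(0)-f(x)$ reversed and $Q^+$, $Q^-$ interchanged. Put
$$D(d)=\frac1d\int_0^1(1-v)G(vd)\,dv,\qquad g_R(d)=\frac1{Rd}\int_1^{1+R}G(vd)\,dv.$$
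Direct calculation gives
$$E\hat T\le f(0)+\alpha d(\tfrac13-D(d)),\qquad E\xi_R^+(t_0)=-z\sqrt R\,g_R(d),\qquad E\xi_R^-(t_0)=z\sqrt R\,(R-g_R(d)).$$

Condition on the indices and values of the observations in $(d,(1+z^{1/10})d]$. This fixes $Q^\pm$. The remaining observations are i.i.d. from $f$ restricted to the complement of that interval.

If the interval has probability $p'$ and contains $m'$ observations, conditioning multiplies the mean of $\hat T$, and the variance bound of Section 5, by $(1-m'/m)/(1-p')$. By Hoeffding's inequality this factor is $1+O(z^2m^{-1/2})$, except with probability $2e^{-2z^4}$. The resulting shift in the mean is $o(d/z^2)$. Since $|\ln(Q^+/Q^-)|\le C\ln z$, (6.2) and (1.2) yield
$$P_f(\tilde T>t_0)\le C\bar\Phi(z)\,e^{-z^2D(d)}\,E\frac{Q^-(t_0)}{Q^+(t_0)}+2e^{-2z^4}.\tag{6.3}$$

Each $\xi=\xi_R^\pm(t_0)$ has bounded variance, and $\xi-E\xi$ is a sum of independent terms bounded by 1. Bernstein's inequality gives $E\exp(2|\xi-E\xi|)\le C$. By the Cauchy–Schwarz and Minkowski inequalities, the expectation in (6.3) is at most $C\Theta(d)\Psi(d)$, where
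$$\Theta(d)=1+\sum_R\theta_Re^{-z\sqrt R\,|R-g_R(d)|},\qquad\Psi(d)=\min\Big\{1,\ \min_R\theta_R^{-1}e^{z\sqrt R\,g_R(d)}\Big\}.$$
We shall prove that for each integer $1\le q\le z^{1/10}$,
$$\sum_{d:\ z^2D(d)\le q}\Theta(d)\Psi(d)\le Cq^2w,\tag{6.4}$$
the sum being over the grid. Since $\Theta\Psi\le Cz$ and there are fewer than $z^3$ grid points, (6.4) implies $\sum_de^{-z^2D(d)}\Theta(d)\Psi(d)\le Cw$. Lemma 5.1 then follows from (6.3).

**Proof of (6.4).** Suppose the sum is not empty, and let $H$ be its largest grid point. Since $G$ is nondecreasing and $D(H)\le qz^{-2}$,
$$G(x)\le2qz^{-2}H(1-x/H)^{-2}\qquad(0\le x<H).\tag{6.5}$$
Taking $x=H(1-z^{-2/3})$ and using $G'\le2$ gives $G(H)\le4qz^{-2/3}H$. Use this bound for $d\ge H/2$ and (6.5) for smaller $d$. It follows that
$$G(d)\le\eta d\quad\text{for }d\in I=[z^{-1/10}H,H],\qquad\text{where }\eta=8qz^{-2/3}.\tag{6.6}$$

We first sum $\Psi$ over the grid points $d\le H$. At most $Cqz^{4/3}$ of them have $H/d-1<\eta$. For each of the others choose $R$ with $2R\le H/d-1<4R$. This $R$ is in the permitted range and exceeds $2qz^{-2/3}$. By (6.5) at $x=(1+R)d$,
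$$z\sqrt R\,g_R(d)\le2qz^{-1}\sqrt R\,(1+4R)(2+1/R)^2\le Cqz^{-1}\bar R^{-3/2}\le C.$$
Thus $\Psi(d)\le C/\theta_R$. Each $R$ is chosen by at most $Cz^2\min(R,1)$ grid points, so (6.1) gives
$$\sum_{d\le H}\Psi(d)\le Cqz^{4/3}+Cz^{3/2}\sum_R\bar R^{1/4}\le Cqw.\tag{6.7}$$

Now put $\delta_R=\bar R/64$, and divide the terms of the sum in $\Theta(d)$ into three groups.

(i) *Terms with $\delta_R<\eta$.* Since $q,R\le z^{1/10}$, these have $R<64\eta$. Their weights $\theta_R$ sum to at most $Cq^{3/4}$.

(ii) *Other terms with $|R-g_R(d)|>\delta_R$.* These sum to at most $C$. Indeed, for $R\le1$ the term is at most $\theta_R\exp(-\theta_R^2/64)$, and the $\theta_R$ form a geometric progression. For $R>1$ it is at most $z\exp(-z^{9/10}/64)$.

By (6.7), these two groups and the leading 1 contribute at most $Cq^2w$ to (6.4).

(iii) *Terms with $\delta_R\ge\eta$ and $|R-g_R(d)|\le\delta_R$.* Let $d$ be any point of $I$ satisfying these conditions, and put
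$$F(v)=2(v-1)-\frac{G(vd)-G(d)}d,\qquad1\le v\le1+R.$$
Then $F(1)=0$ and $0\le F'\le2$, so $\int F\ge F(1+R)^2/4$. By (6.6) the average of $F$ is $R-g_R(d)+G(d)/d\le2\delta_R$. Hence $F(1+R)\le(8R\delta_R)^{1/2}$, and
$$d\,g_R'(d)=2+R-g_R(d)-\frac1R\int_1^{1+R}vF'(v)\,dv\ \ge\ 2-\delta_R-\frac{1+R}R(8R\delta_R)^{1/2}\ \ge1.$$
The $C^1$ function $g_R$ can therefore cross the strip $[R-\delta_R,R+\delta_R]$ only once on $I$, and it does so at speed at least 1 in $\ln d$. For a given $R$, the terms of this group thus sum over the grid to at most
$$C\theta_R(1+z/\sqrt R)\le Cz^{3/2}\bar R^{1/4}.$$
Since $\Psi\le1$, (6.1) bounds their total contribution by $Cw$. This proves (6.4) and completes the proof of Lemma 5.1. ∎

## 7. Long ranges of sample sizes; proofs of the theorems

**Proof of Theorem 1.** Cover $[N,M]$ by $O(1+L/\ln z)$ ranges of logarithmic length at most $\min(L,\frac1{10}\ln z)$. Lemma 5.1 with $p=p^*$ gives the upper bound.

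For the lower bound take all $\zeta_j=z$. If $L\le\ln2$, use the single block $N_1=N$. Otherwise use blocks of logarithmic length $\ln2$, beginning at $N_j=N\lceil z^\beta\rceil^{j-1}$, for all $j$ with $2N_j\le M$. In either case there are at least $c(1+L/\ln z)$ blocks, and $w(z,\min(L,\ln2))\ge cw(z,L)$.

By (3.6), (4.4) and $r<\frac12$, each $E_j$ implies an error greater than $\lambda(n,z,p^*)$ for some $n\in[N,M]$. Lemma 4.2 shows that either $P\le\frac12$ or
$$1-P\ge c(1+L/\ln z)\,w(z,L)\,\bar\Phi(z).$$
The supremum of the error probability over $\mathcal C$ is at least $1-P$. ∎

**Proof of Theorem 2.** Put $\varphi(z)=z^\gamma e^{-z^2/2}$. This function decreases for $z\ge2$, and $w(z,L)\bar\Phi(z)$ is of order $\varphi(z)$ for $L\ge\ln2$. For any nondecreasing sequence $\zeta_j\ge2$,
$$\sum_{j:\ \zeta_j>\zeta_{j-1}^2}\varphi(\zeta_j)<\infty,\tag{7.1}$$
because the sequence at least doubles at each such index.

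(a) Convergence of $S$ forces $z_n\to\infty$. Replacing $z_n$ by $\min(z_n,\ln n)$ for large $n$ preserves convergence, so assume $z_n\le\ln n$. Starting from a large $N_1$, put $\zeta_j=z_{N_j}$ and $N_{j+1}=\lceil N_j\zeta_j^{1/10}\rceil$.

If $\zeta_j\le\zeta_{j-1}^2$, the terms of $S$ with $N_{j-1}\le n<N_j$ sum to at least $\varphi(\zeta_j)/20$. With (7.1) this gives $\sum\varphi(\zeta_j)<\infty$. Applying Lemma 5.1 on each $[N_j,N_{j+1})$, with $z=\zeta_j$ and $p=p^*$, proves the second assertion.

For the first assertion let $m=\lfloor\sqrt{N_j}\rfloor$, and use instead
$$p=\hat p_j=m^{-3/4}\#\{l\le m:0\le X_l\le m^{-1/4}\}-(\ln N_j)^{-3}.$$
Use $p^*$ if this value falls outside $[1/\ln N_j,\alpha]$. By Chebyshev's inequality,
$$f(0)-2(\ln N_j)^{-3}\le\hat p_j\le f(0)$$
except with probability $C(\ln N_j)^6N_j^{-1/4}$, which is summable in $j$.

If $f(0)>0$ and $j$ is large, these inequalities imply the hypotheses of Lemma 5.1. The estimates in that lemma use observations independent of $\hat p_j$. Since $\lambda(n,\zeta_j,\hat p_j)\le\lambda(n,z_n,f(0))$, the Borel–Cantelli lemma completes the proof.

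(b) We may assume $z_n\to\infty$, since a bounded sequence can be replaced for large $n$ by $(\ln\ln n)^{1/2}$, for which $S$ still diverges. Put $N_1=2$, $\zeta_j=z_{2N_j}$ and $N_{j+1}=\lceil N_j\zeta_j^{2\beta}\rceil$. The terms of $S$ with $2N_j\le n<2N_{j+1}$ sum to at most $C\varphi(\zeta_j)$. Hence $\sum\varphi(\zeta_j)=\infty$.

Delete the indices with $\zeta_j>\zeta_{j-1}^2$ and those with $\zeta_j>\ln N_j$. By (7.1), and because $\ln N_j\ge cj$, the remaining series still diverges. Delete also enough initial indices that the first remaining $\zeta$ satisfies $\zeta\ge z_0$ and $p^*(1-3\zeta^{-2})>p$. The remaining pairs satisfy (3.4).

Lemma 4.2 with $L=\ln2$ now forces $P=0$ for every $j_0$. Thus infinitely many $E_j$ occur almost surely. Since $\zeta_j\ge z_n$ on $[N_j,2N_j]$, (4.4) shows that (1.1) has probability 1 under the joint law. By Fubini's theorem it has $P_f$-probability 1 for almost every value of the random density $f$, and each such value has $f(0)>p$. ∎

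## 8. Other confidence levels and other pseudometrics

Theorem 1 does not identify the constants $c$ and $C$, and it does not cover $z<z_0$ or $z>\ln N$. The necessity in Theorem 2 concerns radii scaled by $f(y)$. The supremum and integrated square distances, which Meyer also considered, are not treated here.
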